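# Exact Asymptotic Minimax Constants for Rollouts with a Critic in Classification-based Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a critic can improve rollout-based policy improvement in the worst case, when rewards are known and bounded by one and the number $B$ of calls to the generative model is large. Let $c_\gamma=\sum_{t\ge1}\gamma^t\sqrt t$. We prove that the minimax mean squared error of an action-value estimate is asymptotic to $c_\gamma^2/B$. For any fixed countable policy space of finite VC-dimension and any known state distribution, the minimax regret of one improvement step is asymptotic to $\kappa c_\gamma/\sqrt B$, where $\kappa$ does not depend on $\gamma$. These limits are the same without a critic and with a free critic of any fixed sup-norm accuracy $\eta>0$, so such a critic does not even improve the leading constant. With deterministic dynamics and a nonatomic state distribution the critic does help, and we compute the exact estimation constant for every $\eta$. We also determine, as $\gamma\to1$, the estimation risk when $\eta$ is of order $B^{-1/2}$.

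## 1. Introduction

Classification-based policy iteration improves a policy by estimating its action-values with rollouts and training a classifier on the estimates (Lagoudakis & Parr, 2003; Lazaric et al., 2010). Every simulated transition has a cost, so rollouts are cut short. The DPI-Critic algorithm of Gabillon et al. (2011) fills in the missing part of the return with an approximate value function, the *critic*. Their analysis, like that of Scherrer et al. (2015), weighs the critic's benefit through upper bounds, and they leave the optimal allocation of rollouts open. Upper bounds cannot tell how much a critic would save in the hands of the best algorithm.

Without a critic, the order of the sample complexity is known. Azar et al. (2013) established the $(1-\gamma)^{-3}$ dependence on the discount factor. Metelli et al. (2023) gave bounds for discounted mean estimation that match up to logarithms. Fox & Glynn (1989), Cui et al. (2020) and Poiani et al. (2023) compared or optimized truncation schemes within given families of estimators. For predicted values, Golowich & Moitra (2022) obtained gains in online regret under a structural condition on the predictions. The hard instances of Azar et al. have nearby value functions, which already suggests that a rough critic cannot change the worst-case *order*. That would still allow a saving by any constant factor. We know of no earlier result giving the leading constant, with or without a critic.

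In this paper we find that constant. Rewards are known and lie in $[-1,1]$, and the critic has sup-norm error at most $\eta$.

**1)** For an action-value, $B$ times the minimax squared error tends to $c_\gamma^2$ for every $\eta>0$ (Theorem 1). The limit is attained by rollouts of random length that ignore the critic and keep only their last reward.

**2)** With deterministic dynamics and a nonatomic state distribution, $c_\gamma$ is replaced by a constant that is affine in $\eta$ for $\eta\le\gamma/(1-\gamma)$ (Theorem 2).

**3)** With stochastic dynamics, the improvement step is asymptotically as hard as a Gaussian problem with noise $c_\gamma$ per call, again for every $\eta>0$. This holds for each fixed countable policy space of finite VC-dimension (Theorem 3).

**4)** The critic starts to matter when $\eta$ is of order $c_\gamma/\sqrt B$. As $\gamma\to1$, the estimation risk in this window is that of a bounded normal mean (Theorem 4).

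Several tools are borrowed. Our estimator is a single-term estimator with the square-root allocation of Rhee & Glynn (2015), and its deterministic version uses the telescoping idea of multilevel Monte Carlo (Giles, 2008). The lower bounds use a discrete martingale of absolute value $\sqrt t$; continuous-time martingales with prescribed absolute value go back to Protter & Sharpe (1979). The reductions follow Le Cam's (1986) comparison of experiments.

## 2. Preliminaries

Fix a distribution $\rho$ on a Borel subset $\mathcal X_0$ of a Euclidean space, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. An *instance* consists of an MDP $\langle\mathcal X,\mathcal A,r,p,\gamma\rangle$ with $\mathcal X\supseteq\mathcal X_0$ and $|r|\le1$, a deterministic policy $\pi$, and a critic $\widehat V$ with

$$\|\widehat V-V^\pi\|_\infty\le\eta .$$

The case $\eta=\infty$ means that there is no critic. A *learner* knows everything except $p$. It makes at most $B$ adaptive calls to the generative model, and a call at any pair $(x,a)$ returns an independent draw from $p(\cdot|x,a)$. Computation, randomization and sampling from $\rho$ are free. We write

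$$q=\frac1{1-\gamma},\qquad c_\gamma=\sum_{t\ge1}\gamma^t\sqrt t,\qquad c_{\gamma,D}=\sum_{t=1}^D\gamma^t\sqrt t,\qquad b=\min\Big\{1,\frac{\eta}{\gamma q}\Big\}.$$

As $\gamma\to1$, $c_\gamma^2\sim\Gamma(3/2)^2q^3\approx0.785\,q^3$. For every $\gamma$,

$$c_\gamma\ge\gamma q^{3/2}/\sqrt2 .\tag{1}$$

Indeed, $c_\gamma=\gamma q\,\mathbf E\sqrt L$ for a geometric $L$ of mean $q$. Hölder's inequality gives $(\mathbf EL)^3\le(\mathbf E\sqrt L)^2\,\mathbf EL^2$, and $\mathbf EL^2\le2q^2$.

In the *estimation problem*, the instance also names an action $a$, and the target is

$$J_a=\int Q^\pi(x,a)\,\rho(dx).$$

This is the population version of the average in Lemma 1 of Gabillon et al. (2011). A point mass $\rho$ gives a single action-value. We denote the minimax mean squared error by $\mathcal E_B(\gamma,\eta)$.

In the *improvement problem*, the learner returns a policy $g$ from a fixed space $\Pi$. For functions on $\mathcal X_0\times\mathcal A$, let $\langle u,v\rangle=\sum_a\int u(x,a)v(x,a)\rho(dx)$. Put $e_g(x,a)=\mathbb I\{g(x)=a\}$ and

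$$\mathrm{Reg}_u(g)=\sup_{g'\in\Pi}\langle u,e_{g'}\rangle-\langle u,e_g\rangle .$$

Then $\mathrm{Reg}_{Q^\pi}(g)$ is the excess loss $\mathcal L_\pi(\rho;g)-\inf_{g'\in\Pi}\mathcal L_\pi(\rho;g')$ studied in Theorem 1 of Gabillon et al. We denote its minimax expectation by $\mathcal R_B(\gamma,\eta)$. A superscript "det" on $\mathcal E$ or $\mathcal R$ restricts the instances to deterministic transitions.

## 3. The Last-Term Rollout Estimator

Consider a rollout $x,x_1,x_2,\dots$ that takes action $a$ and then follows $\pi$, and let $r_t=r(x_t,\pi(x_t))$. Suppose that

$$Q^\pi(x,a)=r(x,a)+\sum_{t\ge1}w_t\,\mathbf E\zeta_t,\tag{2}$$

where the weights $w_t\ge0$ are known and $\zeta_t\in[-1,1]$ is observable after $t$ calls. Put

$$c(w)=\sum_tw_t\sqrt t,\qquad z(w)=\sum_tw_t/\sqrt t.$$

Draw a length $L$ with $\mathbf P(L=t)=w_t/(z\sqrt t)$, simulate $L$ steps, and return $Y=z\sqrt L\,\zeta_L$. Then

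$$\mathbf EY=Q^\pi(x,a)-r(x,a),\qquad \mathbf EL=c/z,\qquad \mathbf EY^2\le zc .\tag{3}$$

The product of cost and variance is therefore at most $c(w)^2$. We use two representations of the form (2).

**Without a critic.** Take $w_t=\gamma^t$ and $\zeta_t=r_t$. Then $c(w)=c_\gamma$.

**With a critic and deterministic dynamics.** If $b=1$, we use the previous representation. Otherwise, let $W=Q^\pi(x,a)-r(x,a)$ and

$$y_t=\sum_{i=1}^{t-1}\gamma^ir_i+\gamma^t\widehat V(x_t).$$

Set $d_0=\gamma q$, and for $t\ge1$ set $d_t=\gamma^t\eta$ and $w_t=d_{t-1}-d_t$. Determinism gives $|W-y_t|\le d_t$. Let $m_0=0$, and let $m_t$ be the projection of $y_t$ on $[m_{t-1}-w_t,\,m_{t-1}+w_t]$.

We claim that $|W-m_t|\le d_t$. This holds for $t=0$, and whenever $m_t=y_t$. If $y_t>m_t$, then $W\ge y_t-d_t>m_t-d_t$, while $W\le m_{t-1}+d_{t-1}=m_t+d_t$ by induction. The case $y_t<m_t$ is symmetric.

Hence $m_t\to W$, and (2) holds with $\zeta_t=(m_t-m_{t-1})/w_t$, where $0/0=0$. Substituting $\eta=b\gamma q$ gives $w_t=b\gamma^t+(1-b)\gamma q\,\mathbb I\{t=1\}$. Therefore $c(w)$ equals

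$$c^{\det}_\gamma(\eta)=(1-b)\,\gamma q+b\,c_\gamma .\tag{4}$$

To respect the budget exactly, we truncate the weights and stratify the lengths, as in Figure 1.

> **Input:** action $a$, budget $B$, depth $D<B/2$, weights $w_1,\dots,w_D$
>
> Compute $c$, $z$ and the distribution function $F$ of $L$ from these $D$ weights. Set $n=\lfloor(B-D)z/c\rfloor$.
>
> **for** $i=1,\dots,n$ **do**
> - Draw $U_i$ uniformly from $(\frac{i-1}n,\frac in)$ and set $L_i=F^{-1}(U_i)$.
> - Draw $x\sim\rho$, simulate $L_i$ steps from $(x,a)$, and set $Y_i=z\sqrt{L_i}\,\zeta_{L_i}$.
>
> **Return** $\int r(x,a)\rho(dx)+\frac1n\sum_iY_i$.

*Figure 1. The last-term rollout estimator of $J_a$.*

## 4. Theoretical analysis

We first bound the error of this estimator, and then construct MDPs on which no learner does better.

**Lemma 1.** *Under (2), the estimator of Figure 1 makes at most $B$ calls. Its mean squared error is at most*

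$$\frac{c(w)^2}{B-2D}+\Big(\sum_{t>D}w_t\Big)^2 .$$

*Proof.* For $i<n$, monotonicity gives $L_i\le n\int_{i/n}^{(i+1)/n}F^{-1}$. Also $L_n\le D$. Thus $\sum_iL_i\le nc/z+D\le B$.

The laws of the $L_i$ average to $F$, so the bias is at most $\sum_{t>D}w_t$. For the variance,

$$\mathrm{Var}\Big(\frac1n\sum_iY_i\Big)\overset{(a)}\le\frac{z^2}{n^2}\sum_i\mathbf EL_i\overset{(b)}=\frac{zc}n\overset{(c)}\le\frac{c^2}{B-2D}.$$

**(a)** The $Y_i$ are independent and $|\zeta_t|\le1$.
**(b)** The mean of $F$ is $c/z$.
**(c)** Since $c/z\le D$, we have $n\ge(B-2D)z/c$. □

**The ladder MDP.** Fix a depth $D$ and a finite partition $\mathcal C=\{C_i\}$ of $\mathcal X_0$ into cells of positive mass. Call a pair $j=(i,a)$ an *arm*, and give it a parameter $\mu_j$ with $|\mu_j|<1/(2\sqrt D)$.

Each arm has a *ladder* of states $(j,t,s)$, with level $1\le t\le D$, sign $s=\pm1$ and reward $s$. Taking action $a$ in $C_i$ counts as being at level $0$ of arm $(i,a)$. From level $t-1$ with sign $s$, the process moves to level $t$, and the new sign is $+1$ with probability

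$$P_{t,s}(\mu_j)=\frac12\Big(1+\frac{s\sqrt{t-1}+\mu_j}{\sqrt t}\Big).\tag{5}$$

We call this draw a *coin of type* $(j,t,s)$. The rewards on $\mathcal X_0$ are arbitrary in $[-1,1]$, and actions have no effect outside $\mathcal X_0$.

To make the chain ergodic, give each ladder a mirror copy with the same transitions and opposite rewards. All states of level $D$ lead to a hub with reward $0$. The hub stays put with probability $1/2$. Otherwise it moves to a uniformly chosen level-1 state of a ladder or a mirror. Let $V_\mu$ be the value function of $\pi$.

**Lemma 2.** *For every policy $\pi$, the ladder MDP has the following properties.*

1. *$Q^\pi(x,a)=r(x,a)+c_{\gamma,D}\,\mu_{(i,a)}$ for $x\in C_i$.*
2. *$V_\mu$ is affine in $\mu$, and $\|V_\mu-V_0\|_\infty\le c_\gamma\max_j|\mu_j|$.*
3. *With $p=P_{t,s}(0)$, we have $P_{t,s}(\mu_j)=p+\mu_j\sqrt{p(1-p)}\in(0,1)$. The Fisher information of one coin about $\mu_j$ is at most $1/(1-2|\mu_j|\sqrt D)$.*
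4. *The mixing and concentrability conditions of Gabillon et al. (2011, Assumptions 1 and 2) hold with finite constants.*

*Proof.* Exchanging ladders and mirrors negates the rewards and fixes the hub, so the hub has value $0$. By (5), the signs along a ladder satisfy

$$\mathbf E[\sqrt t\,s_t\mid s_{t-1}]=\sqrt{t-1}\,s_{t-1}+\mu_j .$$

Starting from level $0$, this gives $\mathbf Es_t=\mu_j\sqrt t$, which proves 1. At level $t\ge0$, it gives

$$V_\mu-V_0=\pm\mu_j\sum_{i=1}^{D-t}\gamma^i\frac{i}{\sqrt{t+i}} .$$

The sum is at most $c_\gamma$, which proves 2.

For 3, note that $p(1-p)=1/(4t)$ and that the derivative of (5) is $1/(2\sqrt t)$. Moreover,

$$4t\,P_{t,s}(1-P_{t,s})=1-2\mu_js\sqrt{t-1}-\mu_j^2\ \ge\ 1-2|\mu_j|\sqrt t>0,$$

because $|\mu_j|\le1/\sqrt t\le2(\sqrt t-\sqrt{t-1})$. The Fisher information is the reciprocal of the left-hand side.

For 4, the states outside $\mathcal X_0$ form a finite, irreducible, aperiodic chain. It mixes exponentially, and its stationary distribution charges each of these states. Every rollout enters this chain after one step. □

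**Proposition 1** (van Trees inequality; Gill & Levit, 1995). *Consider a smooth model on a finite sample space, with positive probabilities and Fisher information at most $I$ for $|\mu|\le\theta_0$. Under the squared-cosine prior on $[-\theta_0,\theta_0]$, whose information is less than $10/\theta_0^2$, every estimator of $\mu$ has Bayes risk at least $1/(I+10/\theta_0^2)$.*

We can now state the first main result.

**Theorem 1.** *Let $1\le D<B/2$ and $0<\theta_0<1/(2\sqrt D)$, with $\theta_0\le\eta/c_\gamma$. For every $\rho$,*

$$\frac{c_{\gamma,D}^2}{B/(1-2\theta_0\sqrt D)+10/\theta_0^2}\ \le\ \mathcal E_B(\gamma,\eta)\ \le\ \frac{c_\gamma^2}{B-2D}+(\gamma^{D+1}q)^2 .$$

*The upper bound does not use the critic. Consequently,*

$$B\,\mathcal E_B(\gamma,\eta)/c_\gamma^2\to1$$

*along every sequence of triples $(\gamma,\eta,B)$ with $B/q\to\infty$ and $B\eta^2/c_\gamma^2\to\infty$.*

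*Proof.* The upper bound is Lemma 1 with $w_t=\gamma^t$.

For the lower bound, take the ladder MDP with one cell and $r=0$ on $\mathcal X_0$. Give the arm of action $a$ a parameter $\mu\in[-\theta_0,\theta_0]$, and give the other arms parameter $0$. By Lemma 2, $J_a=c_{\gamma,D}\mu$, and the same critic $\widehat V=V_0$ is admissible for all these $\mu$.

Condition on all randomness other than the coins of this arm. The learner then sees at most $B$ adaptively chosen coins. Their scores are martingale differences, so the total Fisher information is at most $B/(1-2\theta_0\sqrt D)$. Proposition 1 gives the lower bound.

For the limit, take $D=\lceil\sqrt{Bq}\rceil$ and $\theta_0=\min\{\eta/c_\gamma,(BD)^{-1/4}\}$. Then $D/B$ and $\theta_0\sqrt D$ tend to $0$, while $D/q$ and $B\theta_0^2$ tend to infinity. By (1) and $\sqrt{D+i}\le\sqrt D+\sqrt i$,

$$\frac{c_\gamma-c_{\gamma,D}}{c_\gamma}\le e^{-D/q}\big(1+\sqrt{2D/q}\big)\to0,\qquad \frac{B(\gamma^{D+1}q)^2}{c_\gamma^2}\le\frac{2B}q\,e^{-2\sqrt{B/q}}\to0 .$$

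Both bounds are therefore $(1+o(1))c_\gamma^2/B$. □

The next result shows that this conclusion depends on transition noise.

**Theorem 2.** *Let $\rho$ be nonatomic. For all fixed $\gamma\in(0,1)$ and $\eta\in[0,\infty]$,*

$$\lim_{B\to\infty}B\,\mathcal E_B^{\det}(\gamma,\eta)=\big((1-b)\gamma q+b\,c_\gamma\big)^2 .$$

The proof is in Section 7.1. For the improvement step we need one assumption.

**Assumption 1.** *The space $\Pi$ is countable, and for each action $a$ the class $\{e_g(\cdot,a):g\in\Pi\}$ has finite VC-dimension.*

Countability only serves to avoid questions of measurability.

Given a partition $\mathcal C$, define the following *Gaussian problem*. A bounded function $f$ on $\mathcal X_0\times\mathcal A$ and a number $K$ are known. Each arm $j$ has an unknown parameter $\theta_j\in[-K,K]$, and we put $u(x,a)=f(x,a)+\theta_{(i,a)}$ for $x\in C_i$. The learner makes $n$ adaptive pulls, and a pull of arm $j$ returns an independent $\mathcal N(\theta_j,1)$ variable. It then outputs $g\in\Pi$ and pays $\mathrm{Reg}_u(g)$.

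Let $G_n(\mathcal C)$ be the supremum over $f$ and $K$ of the minimax expected regret, and set

$$\kappa=\kappa(\rho,\Pi)=\sup_{\mathcal C}\ \limsup_{n\to\infty}\sqrt n\,G_n(\mathcal C).$$

This definition involves no dynamics, discount factor or critic.

**Theorem 3.** *Let Assumption 1 hold, and fix $\gamma$. Then $\kappa<\infty$, and $\kappa>0$ unless all policies in $\Pi$ agree $\rho$-almost everywhere.*

*(i) For every sequence $\eta_B\in(0,\infty]$ with $\eta_B\sqrt B\to\infty$, and in particular for every fixed $\eta>0$,*

$$\lim_{B\to\infty}\sqrt B\,\mathcal R_B(\gamma,\eta_B)=\kappa\,c_\gamma .$$

*(ii) If $\rho$ is nonatomic and $\eta$ is fixed, all limit points of $\sqrt B\,\mathcal R_B^{\det}(\gamma,\eta)$ lie between $\kappa\,b\,c_\gamma$ and $\kappa\,(b\,c_\gamma+(1-b)\gamma q)$.*

The proof is in Sections 7.2 and 7.3. The two bounds in (ii) differ for $b<1$, but their ratio tends to one as $\gamma\to1$ with $b>0$ fixed.

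Finally, let $\varrho(\lambda)$ be the minimax squared error for estimating $\theta\in[-\lambda,\lambda]$ from one $\mathcal N(\theta,1)$ observation (see Donoho et al., 1990).

**Theorem 4.** *Fix $\lambda>0$, and let $\eta_B=\lambda c_\gamma/\sqrt B$. For every $\rho$ and $\gamma$,*

$$\liminf_{B\to\infty}\frac{B\,\mathcal E_B(\gamma,\eta_B)}{c_\gamma^2}\ge\varrho(\lambda),\qquad\text{and}\qquad\lim_{\gamma\to1}\ \limsup_{B\to\infty}\frac{B\,\mathcal E_B(\gamma,\eta_B)}{c_\gamma^2}=\varrho(\lambda).$$

*The second limit is achieved by learners that consult the critic only in one-step rollouts.*

The proof is in Section 7.4.

**Remark 1.** DPI-Critic averages $\lfloor B/H\rfloor$ rollouts of a common length $H$. Even if its critic is free, the worst-case squared error of this average is at least $\max\{\gamma^{2H}\eta^2,\ \gamma^2q^2H/B\}$. The first term comes from a critic shifted by $\eta$. The second comes from an exact critic and a fair first transition to absorbing states with rewards $\pm1$. For fixed $\gamma$ and $\eta>0$, the error is thus at least of order $(\log B)/B$ for every choice of $H$. Theorem 1 removes the logarithm without a critic and shows that nothing more can be removed.

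**Remark 2.** The lower bounds cover learned critics, since the calls used for training are among the $B$ adaptive calls. They hold when the learner is also given a linear space containing $V_0$, which approximates $V^\pi$ within $\eta$ in sup-norm and hence in every $\ell_2$ norm. So if only a positive bound on the approximation error is known, no split of the budget between critic and rollouts beats $\kappa c_\gamma$. The lower bound of Theorem 1 even survives exact realizability with two features, because $V_\mu$ is affine in a scalar $\mu$. We make no such claim for Theorem 3.

**Remark 3.** In the ladder MDP, actions matter only at the first step. The regret of $g$ is then its loss in $\rho$-averaged value against the best policy in $\Pi$. The lower bound in Theorem 3(i) therefore also applies to a whole run of policy iteration with total budget $B$, even with an $\eta$-accurate critic for every policy.

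## 5. Examples

We report evaluations of the formulas above, not experiments. The table gives the factor by which a critic divides the asymptotic worst-case budget for estimating $J_a$ with a nonatomic $\rho$. The two discount factors are those used by Gabillon et al. (2011).

| $\gamma$ | $c_\gamma$ | stochastic, any $\eta>0$ | deterministic, $\eta=0.1\gamma q$ | either, $\eta=0$ |
|---|---|---|---|---|
| 0.95 | 76.1 | 1 | 9.5 | 16.0 |
| 0.99 | 879.4 | 1 | 24.7 | 78.9 |

In the last column the constant is $\gamma q$. One-step rollouts attain it, and Theorem 2 gives the lower bound. With stochastic dynamics, the constant thus jumps from $\gamma q$ to $c_\gamma$ as soon as $\eta>0$.

The constant $\kappa$ can be explicit. Let $\Pi$ consist of two constant policies, and let $\Phi$ be the standard normal distribution function. Then

$$\kappa=2\max_{x>0}x\,\Phi(-x)\approx0.340 .$$

For the upper bound, divide the pulls equally between the two actions and proportionally among the cells. The estimated gap is then normal with variance $(4+o(1))/n$, and we choose according to its sign. For the lower bound, use one cell, $f=0$ and $\theta=\pm(x,-x)/\sqrt n$. Both arms carry the same information about the sign, so the average error probability is at least $\Phi(-x)$.

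## 6. Conclusions

In the worst case over stochastic MDPs, a critic of fixed nonzero error does not change the leading constant of either rollout estimation or policy improvement. It becomes useful once its error is comparable to the statistical error. With deterministic dynamics it helps at any accuracy $\eta<\gamma q$, by the exact amount in Theorem 2.

These are minimax statements for large budgets. They do not conflict with the gains that Gabillon et al. (2011) observed on particular problems with small budgets. The estimator in Figure 1 is simple to run, whereas the optimal learner in Theorem 3 is an information-theoretic construction. An efficient version of that learner, the exact constant in Theorem 3(ii), and the window of Theorem 4 at fixed $\gamma$ remain open.

## 7. Appendix

### 7.1. Proof of Theorem 2

The upper bound follows from Lemma 1 and (4), with $D=\lceil\sqrt B\rceil$.

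For the lower bound, we draw a deterministic MDP at random. Split $\mathcal X_0$ into $M$ parts of mass $1/M$, and put $r=0$ there. On $\mathcal X_0$, the policy $\pi$ takes an action other than $a$. All such actions lead to an absorbing state with reward $0$.

Under action $a$, part $i$ enters its own ladder. Its states are $(i,t,s_1,s)$ for $1\le t\le D$, where $s_1$ records the first sign, and the reward is $(1-b)s_1+bs$. Level $D$ leads to the absorbing state. The successor of each part and of each ladder state is drawn *once*, independently, from (5) with a common parameter $\mu$.

Let the critic vanish outside the ladders, and set

$$\widehat V(i,t,s_1,s)=(1-b)s_1\sum_{l=0}^{D-t}\gamma^l+bs .$$

It does not depend on the draws. For every outcome of the draws, its error is at most $b\gamma q\le\eta$.

Given $\mu$, the target $J_a$ is the average of $M$ independent variables bounded by $q$. Each has mean $c'\mu$, where

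$$c'=(1-b)\sum_{t=1}^D\gamma^t+b\,c_{\gamma,D}.$$

Thus $\mathbf E(J_a-c'\mu)^2\le q^2/M$. A first call to a part or a ladder state reveals at most one fresh coin, and a repeated call reveals nothing. Proposition 1, applied as in Theorem 1, and the triangle inequality give

$$\sqrt{\mathcal E_B^{\det}}\ \ge\ c'\Big(\frac B{1-2\theta_0\sqrt D}+\frac{10}{\theta_0^2}\Big)^{-1/2}-\frac q{\sqrt M}.$$

Let $M\to\infty$, $B\to\infty$, $\theta_0\to0$ and $D\to\infty$, in this order. □

### 7.2. Lower Bounds in Theorem 3

We use the following standard facts here and in Section 7.3.

**Proposition 2** (van der Vaart & Wellner, 1996, Chapters 2.3, 2.5, 2.6 and 2.14). *Let $\mathcal H$ be a countable class of indicator functions with finite VC-dimension. Put $S_N(\varphi)=N^{-1/2}\sum_{l\le N}\omega_l\varphi(X_l)$, with i.i.d. $X_l\sim\rho$ and independent fair signs $\omega_l$. Then $\mathcal H$ is totally bounded in $L_1(\rho)$, $\sup_N\mathbf E\sup_{h\in\mathcal H}|S_N(h)|<\infty$, and*

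$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbf E\sup_{\|h-h'\|_{1,\rho}\le\delta}|S_N(h-h')|=0 .\tag{6}$$

In particular, $\Pi$ is totally bounded for the pseudometric $\rho(g\ne g')$.

**Stochastic dynamics.** We turn a learner for MDPs into a learner for the Gaussian problem. Fix $\mathcal C$, $D$, $f$ and $K$. There are at most $\nu=2D|\mathcal C||\mathcal A|$ types of coin. Fix $n>\nu$, and put $k=\lceil B/(n-\nu)\rceil$.

Consider the ladder MDP with

$$\mu=\theta/\sqrt k,\qquad r=c_{\gamma,D}f/\sqrt k\ \text{ on }\mathcal X_0 .$$

For large $B$, this is a valid MDP for all $\theta$ with $\max_j|\theta_j|\le K$. The critic $V_0$ is admissible, by Lemma 2 and $\eta_B\sqrt B\to\infty$. Also $Q^\pi=c_{\gamma,D}\,u/\sqrt k$ on $\mathcal X_0$.

The Gaussian learner simulates this MDP by producing coins of each type in blocks of $k$. When it needs a new block of type $(j,t,s)$, it pulls arm $j$ and observes $Z$. With $p=P_{t,s}(0)$, it takes the number of $+1$'s in the block to be the integer in $[0,k]$ nearest to

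$$kp+Z\sqrt{kp(1-p)} .$$

It then orders the block uniformly at random.

By Lemma 2, the number of $+1$'s in a true block is binomial with parameters $k$ and $p+\theta_j\sqrt{p(1-p)/k}$. The local limit theorem and Scheffé's lemma, applied along convergent sequences of $\theta_j$, show that the two laws are within $o(1)$ in total variation as $k\to\infty$. This is uniform over $|\theta_j|\le K$.

At most $B/k+\nu\le n$ blocks are needed to answer $B$ calls. Run an MDP learner with worst-case regret at most $\mathcal R_B+1/B$ on this simulation, and return its policy. The function $\mathrm{Reg}_u$ has a bound that does not depend on $B$. Hence the expected Gaussian regret is at most

$$\frac{\sqrt k}{c_{\gamma,D}}\big(\mathcal R_B+1/B\big)+o(1),$$

uniformly in $\theta$. Let $B\to\infty$, and take the supremum over $f$ and $K$:

$$c_{\gamma,D}\sqrt{n-\nu}\;G_n(\mathcal C)\le\liminf_{B\to\infty}\sqrt B\,\mathcal R_B .$$

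Now let $n\to\infty$ and $D\to\infty$, and take the supremum over $\mathcal C$. This gives $\liminf\sqrt B\,\mathcal R_B\ge\kappa c_\gamma$.

**Deterministic dynamics.** We may assume $b>0$. Multiply all rewards in the previous construction by $b$, and replace the hub by an absorbing state with reward $0$. Split every cell into $M$ parts of equal mass. Give each part and action its own copy of the ladder, with transitions drawn once from (5). The critic $\widehat V(x)=r(x,\pi(x))$ has error at most $b\gamma q\le\eta$ for every draw.

For each fixed $g$, the variable $\langle Q^\pi-bc_{\gamma,D}u/\sqrt k,\,e_g\rangle$ has mean zero and variance at most $q^2/M$. The function in its first argument is bounded, and $\Pi$ is totally bounded. So the expected supremum of its absolute value over $\Pi$ tends to $0$ as $M\to\infty$, uniformly in $\theta$. For each $B$, choose $M$ so that this expectation is at most $1/B$.

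A learner can be run on this MDP with at most $B$ coins, by drawing each transition at its first call and storing it. The previous argument now applies with $bc_{\gamma,D}$ in place of $c_{\gamma,D}$. It gives $\liminf\sqrt B\,\mathcal R_B^{\det}\ge\kappa bc_\gamma$.

**Positivity of $\kappa$.** Suppose that two policies differ on a set of positive mass. Then there are an action $a$ and a set $C$ of positive mass on which one policy takes $a$ and the other does not. Use a partition with $C$ as a cell, and take $f=0$. Let $\theta=\pm1/\sqrt n$ on the arm of $C$ and $a$, and $\theta=0$ elsewhere.

For any output, the two regrets sum to $\rho(C)/\sqrt n$. The Kullback–Leibler divergence between the two transcripts is at most $2$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then gives $\kappa\ge\rho(C)e^{-2}/4$. □

### 7.3. Upper Bounds in Theorem 3

Let $w$ be either representation from Section 3, and write $c=c(w)$ and $z=z(w)$. We construct learners showing that the upper limit of $\sqrt B$ times the minimax regret is at most $\kappa c$. The two choices of $w$ give the upper bounds in (i) and (ii).

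Fix $\epsilon\in(0,1/2)$, and put $W=Q^\pi-r$, so that $|W|\le q$. For a function $\varphi$ on $\mathcal X_0\times\mathcal A$, let $\bar\varphi$ be its $\rho$-average on each cell, for each action. All bounds below are uniform over instances.

**Step 1: a pilot sample.** Draw $N=\lfloor\epsilon B/(2q|\mathcal A|)\rfloor$ states $X_l\sim\rho$. For each state and action, simulate a rollout of geometric length $L$ with mean $q$, and record $Y_{l,a}=\gamma q\,r_L$. Then $|Y_{l,a}|\le q$ and $\mathbf E[Y_{l,a}|X_l]=W(X_l,a)$. Define $\Lambda(\varphi)=N^{-1}\sum_{l,a}Y_{l,a}\varphi(X_l,a)$ and

$$\Delta_1=\sup_{g\in\Pi}|\Lambda(e_g)-\langle W,e_g\rangle|,\qquad\Delta_2=\sup_{g\in\Pi}|\Lambda(e_g-\bar e_g)-\langle W,e_g-\bar e_g\rangle| .$$

By symmetrization and contraction, $\mathbf E\Delta_1$ is at most $2qN^{-1/2}\sum_a\mathbf E\sup_g|S_N(e_g(\cdot,a))|$. The same bound holds for $\Delta_2$ with $e_g-\bar e_g$ in place of $e_g$. Proposition 2 and the Efron–Stein inequality give $\mathbf E\Delta_1^2\le C_0/B$, where $C_0$ does not depend on $B$ or on the instance.

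Let $g_1$ maximize $\widehat J(g)=\langle r,e_g\rangle+\Lambda(e_g)$ up to $1/B$. Its regret is at most $2\Delta_1+1/B$. With the budget rule of Step 5, this shows that $\mathcal R_B=O(B^{-1/2})$. Section 7.2 then implies $\kappa<\infty$.

Take for $\mathcal C$ the partition generated by a finite $\delta$-net of $\Pi$, merging null cells into the others. If $g'$ is a nearest net point to $g$, then almost everywhere

$$e_g-\bar e_g=(e_g-e_{g'})-\overline{(e_g-e_{g'})} .$$

The last term at $X_l$ is the conditional expectation of $e_g-e_{g'}$ given the cell of $X_l$. By Jensen's inequality, the expected supremum for $e_g-\bar e_g$ is therefore at most twice the one in (6). Choose $\delta$ so small that

$$\limsup_{B\to\infty}\sqrt B\,\mathbf E\Delta_2\le\epsilon .\tag{7}$$

**Step 2: reduction to one unknown per arm.** Fix a countable family that is $L_1(\rho)$-dense among the functions bounded by $q$. Choose $f$ in this family to minimize, up to $1/B$,

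$$\sup_{g\in\Pi}|\Lambda(e_g-\bar e_g)-\langle f,e_g-\bar e_g\rangle| .$$

This objective is $L_1$-continuous in $f$ and equals $\Delta_2$ at $W$. Hence $|\langle f-W,e_g-\bar e_g\rangle|\le2\Delta_2+1/B$ for all $g$.

Put $u=r+f-\bar f+\bar W$. Averaging on cells is self-adjoint, so $\langle u-Q^\pi,e_g\rangle=\langle f-W,e_g-\bar e_g\rangle$. It follows that

$$\mathrm{Reg}_{Q^\pi}(g)\le\mathrm{Reg}_u(g)+4\Delta_2+2/B .\tag{8}$$

The only unknown part of $u$ is $\bar W$, which is one number per arm.

**Step 3: Gaussian pulls from rollouts.** Fix $n$ with $\sqrt n\,G_n(\mathcal C)\le\kappa+\epsilon$, and put

$$v=zc,\qquad k=\Big\lfloor\frac{(1-2\epsilon)Bz}{nc}\Big\rfloor,\qquad\tau^2=\frac{(1+\epsilon)v}k .$$

To pull arm $j=(i,a)$, draw $k$ states from $\rho(\cdot|C_i)$, and compute the untruncated estimator $Y$ of (3) at each. Let $\widehat Y$ and $\widehat v$ be the sample mean and variance. Return $\widehat Y$ plus centered normal noise of variance $\big((1+\epsilon)v-\min\{\widehat v,v\}\big)/k$.

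We claim that the result is within $o(1)$ of $\mathcal N(\bar W_j,\tau^2)$ in total variation, uniformly over instances. It suffices to consider sequences of instances along which $\mathrm{Var}\,Y$ converges to some $v_0\le v$. Since $|Y|\le z\sqrt L$, the fourth moments are uniformly bounded. Lyapunov's theorem and Chebyshev's inequality give

$$\big(\sqrt k(\widehat Y-\bar W_j),\ \widehat v\big)\Rightarrow\big(\mathcal N(0,v_0),\ v_0\big).$$

The variance of the added noise, multiplied by $k$, is at least $\epsilon v$. So at each point, the density of the centered output multiplied by $\sqrt k$ is the expectation of a bounded continuous function of this pair. It converges to the $\mathcal N(0,(1+\epsilon)v)$ density. Scheffé's lemma proves the claim.

Divide these pulls by $\tau$ and feed them to a Gaussian learner with known function $(r+f-\bar f)/\tau$ and $K=q/\tau$. Choose that learner to have worst-case regret at most $(\kappa+2\epsilon)/\sqrt n$, and call its output $g_0$.

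With exactly Gaussian pulls, we would have $\mathbf E\,\mathrm{Reg}_u(g_0)\le\tau(\kappa+2\epsilon)/\sqrt n$. Moreover, $B\tau^2/n\to c^2(1+\epsilon)/(1-2\epsilon)$. Combining this with (7), (8) and the total variation bound gives, for every fixed $T>0$,

$$\limsup_{B\to\infty}\mathbf E\min\big\{\sqrt B\,\mathrm{Reg}_{Q^\pi}(g_0),\,2T\big\}\le(\kappa+2\epsilon)\,c\,\sqrt{\frac{1+\epsilon}{1-2\epsilon}}+4\epsilon .\tag{9}$$

**Step 4: removing the truncation in (9).** Return $g=g_0$ if $\widehat J(g_1)-\widehat J(g_0)\le T/\sqrt B$, and return $g=g_1$ otherwise. In both cases,

$$\mathrm{Reg}_{Q^\pi}(g)\le T/\sqrt B+2\Delta_1+1/B .$$

Take $B$ so large that $1/B\le T/(5\sqrt B)$. Suppose first that $\Delta_1\le T/(5\sqrt B)$. A rejected $g_0$ then has regret at least $3T/(5\sqrt B)$, which is at least the regret of $g_1$. Thus $\sqrt B\,\mathrm{Reg}_{Q^\pi}(g)$ is at most the minimum appearing in (9).

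On the complementary event, $\mathrm{Reg}_{Q^\pi}(g)\le8\Delta_1$. This event contributes at most $40C_0/T$ to $\sqrt B\,\mathbf E\,\mathrm{Reg}_{Q^\pi}(g)$.

**Step 5: the budget.** The rollout lengths are independent, have exponential tails, and do not depend on the instance. Their total has mean at most $(1-\epsilon)B$, so it exceeds $B$ with probability exponentially small in $B$. In that case, the learner stops at the $B$-th call and returns any policy. This adds $o(B^{-1/2})$ to the expected regret.

Letting $T\to\infty$ and then $\epsilon\to0$ completes the proof. □

### 7.4. Proof of Theorem 4

**Lower bound.** Use the one-parameter ladder of Theorem 1 and the simulation of Section 7.2, with $\nu=2D$ and $|\theta|\le\lambda/\sqrt n$. Then $|\mu|=|\theta|/\sqrt k\le\lambda/\sqrt B$, so $V_0$ is an $\eta_B$-accurate critic.

Multiply an estimate of $J_a=c_{\gamma,D}\,\theta/\sqrt k$ by $\sqrt k/c_{\gamma,D}$, and clip it to the range of $\theta$. This gives an estimate of $\theta$ from $n$ pulls, with bounded loss. By sufficiency of the sample mean, the minimax risk of that problem is $\varrho(\lambda)/n$. Hence

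$$\frac{\varrho(\lambda)}n\le\liminf_{B\to\infty}\frac{B\,\mathcal E_B}{(n-\nu)\,c_{\gamma,D}^2}.$$

Let $n\to\infty$ and then $D\to\infty$.

**Upper bound.** We shrink a rollout estimate toward the critic's prediction, an idea also used, for example, by Zhang et al. (2026). Clip $\widehat V$ to $[-q,q]$, which does not increase its error. Let

$$m=\mathbf E[r(x,a)+\gamma\widehat V(x_1)],\qquad x\sim\rho .$$

Then $|J_a-m|\le\eta_B$. Using $\lfloor\epsilon B\rfloor$ one-step rollouts, we obtain $\widehat m$ with $\mathbf E(\widehat m-m)^2\le q^2/\lfloor\epsilon B\rfloor$.

Apply Step 3 of Section 7.3 with $w_t=\gamma^t$, one cell and $n=1$, and add $\int r(x,a)\rho(dx)$. This gives an independent variable $Z$ whose law is within $o(1)$ of $\mathcal N(J_a,\tau^2)$. Here $\tau\ge c_\gamma/\sqrt B$ and $B\tau^2\to c_\gamma^2(1+\epsilon)/(1-2\epsilon)$.

Let $\psi$ be a minimax rule for the interval $[-\lambda-\epsilon,\lambda+\epsilon]$, with values in that interval. Return

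$$\widehat m+\tau\,\psi\big((Z-\widehat m)/\tau\big).$$

If $|\widehat m-m|\le\epsilon\tau$, then $(J_a-\widehat m)/\tau$ lies in the interval. The conditional risk is then at most $\tau^2(\varrho(\lambda+\epsilon)+o(1))$. Otherwise, the absolute error is at most $(2+2\lambda/\epsilon)|\widehat m-m|$. Handling the budget as in Step 5, we get

$$\limsup_{B\to\infty}\frac{B\,\mathcal E_B}{c_\gamma^2}\le\frac{1+\epsilon}{1-2\epsilon}\,\varrho(\lambda+\epsilon)+\Big(2+\frac{2\lambda}\epsilon\Big)^2\frac{q^2}{\epsilon\,c_\gamma^2}.$$

By (1), the last term vanishes as $\gamma\to1$. Rescaling the observation and adding noise shows that $\varrho(\lambda+\epsilon)\le(1+\epsilon/\lambda)^2\varrho(\lambda)$. Letting $\epsilon\to0$ finishes the proof. □
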